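\documentclass[aps,prl,twocolumn]{revtex4}

\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Three elementary inequalities give the entropy and heat capacity of neural populations with common input}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Macke, Opper and Bethge found that threshold neurons with common Gaussian input differ from the matching pairwise maximum entropy model by an extensive amount of entropy, and that their specific heat diverges at unit temperature. We give a short and complete proof. The maximum entropy problem is solved by one application of Jensen's inequality, and an exact identity confines the divergence to unit temperature. The same concavity keeps the specific heat of the pairwise model bounded at every temperature.
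\end{abstract}

\maketitle

How much of the activity of a neural population is explained by its pairwise correlations? A standard test compares the data with the Ising model, which has maximum entropy given the means and covariances \cite{Jaynes,Schneidman}. Macke, Opper and Bethge \cite{MOB} made this comparison analytically for the Dichotomized Gaussian (DG), a model of common input whose spike counts had been studied by Amari et al.\ \cite{Amari}. They obtained the maximal entropy from a linear program and its Karush--Kuhn--Tucker conditions, and the specific heat from the limiting count distribution at each temperature. Nonnenmacher et al.\ \cite{Nonnenmacher} developed the heat calculation for general homogeneous models. Albanna et al.\ \cite{Albanna} proved linear but non-matching bounds on the maximal entropy, and recent studies describe the Ising model through a double-well free energy \cite{DiCarlo,Carcamo}.

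Here we derive the large-population results of \cite{MOB} from three inequalities that hold at every population size. The first, Eq.~\eqref{eq:one}, reduces entropy and heat capacity to the mean and variance of one bounded function. The second, Eq.~\eqref{eq:two}, replaces the linear program. The third, Eq.~\eqref{eq:three}, treats all non-unit temperatures at once, without finding the tempered distribution. Only the specific heat of the Ising model requires a local Gaussian approximation.

\paragraph{Both models are determined by their spike counts.}
Fix $\gamma\in\mathbb R$ and $0<\lambda<1$, and let $Z,Z_1,Z_2,\dots$ be independent standard Gaussians, with distribution function $\Phi$. In the homogeneous DG, $X_i=1$ if $\gamma+\sqrt\lambda Z+\sqrt{1-\lambda}Z_i>0$, and $X_i=0$ otherwise. Given the common input $Z$, the neurons fire independently with probability
\[
\Theta=\Phi\big((\gamma+\sqrt\lambda Z)/\sqrt{1-\lambda}\big).
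\]
By a change of variables, $\Theta$ has the density
\begin{equation}
f(r)=\sqrt{\frac{1-\lambda}{\lambda}}\exp\Big(\frac{z^2}{2}-\frac{(\sqrt{1-\lambda}\,z-\gamma)^2}{2\lambda}\Big),
\label{eq:f}
\end{equation}
where $z=\Phi^{-1}(r)$. The neurons have mean $\mu=\E\Theta$ and covariance $\sigma=\Var\Theta$, and all values $0<\sigma<\mu(1-\mu)$ occur. (At the two endpoints the neurons are independent or identical, and the DG equals the Ising model.)

The Ising model maximizes entropy on $\{0,1\}^n$ subject to these moments. The maximizer is unique, hence invariant under permutations, and has the usual exponential form \cite{Jaynes}
\[
P(x)\propto\exp(h_nk+J_nk^2/n),\qquad k=\textstyle\sum_ix_i .
\]
Thus both models are \emph{homogeneous}: $P(x)=Q(k)/\binom nk$, where $Q$ is the distribution of the count $K=\sum_iX_i$. We put $R=K/n$ and $U=(2R-1)^2$, and write $r$ and $u$ for their values at $K=k$.

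Logarithms are natural, and $\eta(r)=-r\log r-(1-r)\log(1-r)$. Let $S_1=n\eta(\mu)$, $S_2$ and $S_{DG}$ be the entropies of independent neurons, the Ising model and the DG. Pairwise and higher-order correlations remove the amounts $\Delta_2=S_1-S_2$ and $\Delta_{hoc}=S_2-S_{DG}$. At temperature $T=1/\beta>0$ a model becomes $P_\beta\propto P^\beta$, with specific heat $c_\beta=\Var(\log P_\beta(X))/n$ for $X\sim P_\beta$. Finally, let
\[
q=(2\mu-1)^2+4\sigma,\qquad r_{1,2}=(1\mp\sqrt q)/2 ,
\]
so that $q=\E[(2X_i-1)(2X_j-1)]$ for $i\ne j$. Since $0<r_1<\mu<r_2<1$, there are unique positive weights with $p_1+p_2=1$ and $p_1r_1+p_2r_2=\mu$.

\medskip\noindent
\textbf{Theorem} (Macke, Opper and Bethge). As $n\to\infty$:

(a) \emph{Entropy.} The distribution of $R$ converges to $f$ in the DG, and to $p_1\delta_{r_1}+p_2\delta_{r_2}$ in the Ising model. Moreover,
\[
\frac{S_{DG}}n\to s_{DG}=\int_0^1f(r)\eta(r)\,\dd r,\qquad \frac{S_2}n\to\eta(r_1),
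\]
and $s_{DG}<\eta(r_1)<\eta(\mu)$. Hence $\Delta_2$ and $\Delta_{hoc}$ both grow linearly.

(b) \emph{Sparsity.} In the DG, $nQ(0)$ tends to infinity if $\lambda>1/2$ and to zero if $\lambda<1/2$, and $Q(0)$ decays at most polynomially. In the Ising model $Q(0)$ decays exponentially, and
\[
J_n\to J=\frac{\log(r_2/r_1)}{r_2-r_1},\quad n(h_n+J_n)\to\frac{\log(p_2/p_1)}{r_2-r_1}.
\]

(c) \emph{Heat of the DG.} We have $c_1/n\to\Var\eta(\Theta)>0$, whereas $c_\beta\to0$ for each $\beta\neq1$.

(d) \emph{Heat of the Ising model.} Here $c_\beta$ is bounded for each $\beta$, and
\begin{equation}
c_1\to\frac{4r_1r_2J^2(\sigma+\mu^2-\mu+1/4)}{1-2Jr_1r_2}.
\label{eq:cisi}
\end{equation}

\medskip
Apart from the conversion to bits, Eq.~(3) of the arXiv version of \cite{MOB} differs from \eqref{eq:cisi} in printing the factor $4$ in the denominator. The proof below shows that it belongs in the numerator.

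\paragraph{The count carries only logarithmic information.}
Consider any homogeneous model, and write $\|Y\|=(\E Y^2)^{1/2}$ and $L=1+\log(n+1)$. As $K$ takes at most $n+1$ values, $\E[1/Q(K)]\le n+1$. The function $(1+\log y)^2$ is increasing and concave for $y\ge1$, so Jensen's inequality gives
\begin{equation}
\|\log Q(K)\|\le L.
\label{eq:count}
\end{equation}
Next, $B_k=\binom nke^{-n\eta(k/n)}$ is the largest of the $n+1$ probabilities of a binomial distribution with mean $k$. Hence $1/(n+1)\le B_k\le1$, as in the method of types \cite{CT}. Since $\log P(x)+n\eta(r)=\log Q(k)-\log B_k$, we obtain
\begin{equation}
\|\log P(X)+n\eta(R)\|\le2L .
\label{eq:one}
\end{equation}
This is a mean-square version of the decomposition $S(X)=S(X|K)+S(K)$ used in \cite{MOB}. The near-equality of energy and entropy that it expresses is also familiar from work on latent variables and Zipf's law \cite{Schwab,Aitchison}.

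By \eqref{eq:one}, the means of $-\log P(X)/n$ and $\eta(R)$ differ by at most $2L/n$, and so do their standard deviations. As $\eta$ is bounded and continuous, any sequence of homogeneous models in which $R$ converges in distribution to some $R_\infty$ has entropy $S$ and specific heat $c_1$ satisfying
\begin{equation}
S/n\to\E\,\eta(R_\infty),\qquad c_1/n\to\Var\eta(R_\infty).
\label{eq:limits}
\end{equation}
In the DG, the law of large numbers conditional on $Z$ gives $R\to\Theta$. This proves the two DG limits in (a).

\paragraph{Jensen's inequality solves the maximum entropy problem.}
The constraints fix the mean of $U$, and the binary entropy is concave in this variable. Indeed, integrating $\frac{\dd}{\dd m}\eta(\frac{1+m}2)=-\mathrm{artanh}\,m$ gives the classical expansion (see e.g.\ \cite{Topsoe})
\[
\eta(r)=\phi(u),\qquad\phi(u)=\log2-\sum_{j\ge1}\frac{u^j}{2j(2j-1)} .
\]
Thus $\phi$ is decreasing, and $\phi(u)+u^2/12$ is concave. By Jensen's inequality, every random variable $V$ in $[0,1]$ satisfies
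\begin{equation}
\E\,\phi(V)\le\phi(\E V)-\tfrac1{12}\Var V .
\label{eq:two}
\end{equation}

To bound $S_2$ from below, choose the rate $r_i$ with probability $p_i$, and let the neurons fire independently at that rate. This population has the required moments, and its entropy is at least its entropy given the rate, which is $n\eta(r_1)=n\phi(q)$. To bound $S_2$ from above, apply \eqref{eq:one} and \eqref{eq:two} to the Ising model, in which $\E U=q+(1-q)/n\ge q$. Together,
\[
n\phi(q)\le S_2\le n\phi(q)-\tfrac n{12}\Var U+2L .
\]
This line gives both $S_2/n\to\eta(r_1)$ and $\Var U\to0$. So $U\to q$ in probability, which means that $R$ concentrates on $\{r_1,r_2\}$. The constraint $\E R=\mu$ forces the limiting weights to be $p_1$ and $p_2$.

Lastly, $V=(2\Theta-1)^2$ has mean $q$ and is not constant, so \eqref{eq:two} gives
\[
s_{DG}=\E\,\phi(V)<\phi(q)<\phi(q-4\sigma)=\eta(\mu).
\]
This completes (a).

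\paragraph{Common input makes silence far more likely.}
In \eqref{eq:f}, $\log f$ is a polynomial in $z$ with quadratic term $(2\lambda-1)z^2/(2\lambda)$. As $r\to0$, therefore, $f(r)\to\infty$ if $\lambda>1/2$ and $f(r)\to0$ if $\lambda<1/2$. The quantity $(n+1)Q(0)$ has the same limit, since it averages $f$ against the density $(n+1)(1-r)^n$, which tends to zero uniformly away from $r=0$.

For every $\lambda$, there are $\kappa>0$ and an integer $A\ge0$ with $f(r)\ge\kappa e^{-Az^2/2}$. Since $r(1-r)\le\Phi(-|z|)\le e^{-z^2/2}$, it follows that $f(r)\ge\kappa r^A(1-r)^A$. The beta integral then bounds the probability of every count in the DG:
\begin{align}
Q(k)&\ge\kappa\binom nk\frac{(k+A)!\,(n-k+A)!}{(n+2A+1)!}\nonumber\\
&\ge\kappa\,(n+2A+1)^{-2A-1}.
\label{eq:poly}
\end{align}

For the Ising model, put $\alpha_n=n(h_n+J_n)$. Then
\begin{equation}
Q(k)\propto B_k\,e^{\alpha_nr}\,e^{ng_n(u)},\quad g_n(u)=\phi(u)+J_nu/4 .
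\label{eq:ising}
\end{equation}
We can read off the parameters from (a). Choose $\epsilon_n\to0$ so slowly that $\Pr(|R-r_i|\le\epsilon_n)\to p_i$ for $i=1,2$. Since $Q(k)=e^{\alpha_n(2r-1)}Q(n-k)$, the ratio of these two probabilities is $e^{\alpha_n(r_2-r_1+o(1))}$. It tends to $p_2/p_1$, which gives the limit of $\alpha_n$.

In particular, the prefactors $B_ke^{\alpha_nr}$ of any two counts differ by a factor $O(n)$. Now $J=-4\phi'(q)$. If $J_n\ge J+\epsilon$ along a subsequence, then $g_n'\ge\epsilon/8$ on a fixed interval $[q-\delta,q+3\delta]\subset(0,1)$. Every count with $|u-q|\le\delta$ is then exponentially less likely than one with $u\in[q+2\delta,q+3\delta]$, which contradicts $U\to q$. The mirror argument excludes $J_n\le J-\epsilon$, so $J_n\to J$. By strict concavity,
\[
g_n(1)-g_n(q)\to\phi(1)-\phi(q)-\phi'(q)(1-q)<0 .
\]
Comparing $k=0$ with the count nearest to $nr_1$ shows that $Q(0)$ is exponentially small. This completes (b).

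\paragraph{The specific heat of the DG diverges only at unit temperature.}
The limit $c_1/n\to\Var\eta(\Theta)$ is contained in \eqref{eq:limits}, and it is positive because $\Theta$ has a density.

For other temperatures, observe that $P$ and $P_\beta$ are both uniform given the count, so $P_\beta(x)/P(x)=Q_\beta(k)/Q(k)$. Since $P\propto(P_\beta)^T$, this says
\[
(1-T)\log P_\beta(x)=\log Q_\beta(k)-\log Q(k)+\text{const}.
\]
Take standard deviations under $P_\beta$, and apply \eqref{eq:count} to $Q_\beta$:
\begin{equation}
|1-T|\sqrt{nc_\beta}\le L+\max_k|\log Q(k)| .
\label{eq:three}
\end{equation}
By \eqref{eq:poly} the right side is $O(\log n)$. Thus $c_\beta=O(\log^2n/n)$ for each $\beta\ne1$, which completes (c).

The right side of \eqref{eq:three} does not depend on $T$, so the peak of the specific heat lies within $O(\log n/n)$ of $T=1$. The inequality also bounds $c_\beta$, for $\beta\ne1$, in any homogeneous model with $\min_kQ(k)\ge e^{-O(\sqrt n)}$. Some condition is needed: the DG at temperature $2$ is itself a homogeneous model, and its specific heat diverges at $T=1/2$.

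\paragraph{Concavity bounds the specific heat of the Ising model.}
Tempering multiplies $\alpha_n$ and $J_n$ by $\beta$, so we consider \eqref{eq:ising} with arbitrary bounded parameters. Let $u_n$ maximize $g_n$ on $[0,1]$, and put $W=\sqrt n(U-u_n)$, with values $w$. The specific heat is
\begin{equation}
c=\Var\big(J_nW/4+\alpha_nR/\sqrt n\big),
\label{eq:cW}
\end{equation}
so it suffices to bound $\E W^2$. Note that $\phi'$ decreases from $-1/2$ to $-\infty$. If $J_n\le2$ then $u_n=0$. Raising $J_n$ to $2$ reweights the model by an increasing function of $U$, which cannot decrease $\E W^2=n\E U^2$. We may therefore assume $J_n\ge2$.

Then $g_n'(u_n)=0$, and $u_n\le1-2\delta$ for a fixed $\delta>0$. Since $g_n''=\phi''\le-1/6$, Taylor's theorem gives
\[
w^2/12\le n\big(g_n(u_n)-g_n(u)\big)\le Cw^2 ,
\]
with the left inequality for all $u$ and the right one for $u\le1-\delta$. Here $C$ denotes constants independent of $n$. Counts with $u>1-\delta$ thus have exponentially small probability, and can be discarded because $|W|\le\sqrt n$. For the others, Stirling's formula gives $B_k\sim(2\pi nr(1-r))^{-1/2}$ uniformly, so their prefactors in \eqref{eq:ising} have bounded ratios.

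Let $t\ge1$ and $\tau=t/\sqrt n$. The condition $|w|\le t$ says that $|2r-1|$ lies between $\sqrt{\max(u_n-\tau,0)}$ and $\sqrt{u_n+\tau}$. The length of this interval is between one and two times $\tau/\sqrt{u_n+\tau}$, and even at $t=1$ it far exceeds the spacing $2/n$. So there are at most $Ct$ times as many counts with $|w|\le t$ as with $|w|\le1$. Comparing their weights gives
\[
\Pr(t-1\le|W|\le t)\le Ct\,e^{-(t-1)^2/12}.
\]
Hence every moment of $W$ is bounded, and so is \eqref{eq:cW}.

At $\beta=1$ we have $J_n\to J>2$ and $u_n\to q\in(0,1)$, and we recover the Gaussian fluctuations familiar from the Curie--Weiss model \cite{ENR}. Consider a bounded range of $w$, on either side of $r=1/2$. Both the prefactor and the spacing of the values $w$ are constant there up to factors $1+o(1)$, and the spacing tends to zero. Also $n(g_n(u)-g_n(u_n))=\phi''(q)w^2/2+o(1)$. By Riemann sums and the moment bounds, $W$ converges with all moments to a centred Gaussian of variance $-1/\phi''(q)$. Therefore $c_1\to-J^2/(16\phi''(q))$. Differentiating $\eta(r)=\phi((2r-1)^2)$ twice at $r_2$ gives
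\[
-1/(r_1r_2)=16q\,\phi''(q)-2J .
\]
The limit is thus $qr_1r_2J^2/(1-2Jr_1r_2)$, which is \eqref{eq:cisi}. This completes (d) and the theorem.

\paragraph{Conclusions}
In a homogeneous population, entropy and heat capacity are given to leading order by the mean and variance of $n\phi(U)$. Pairwise statistics fix the mean of $U$. Because $\phi$ is strictly concave, maximizing entropy removes the macroscopic fluctuations of $U$, whereas common Gaussian input retains them. This accounts for both the extensive entropy gap and the divergent specific heat. Gaussian input enters only through the density $f$, so (a) and (c) hold for any density of firing rates bounded below by a positive multiple of a power of $r(1-r)$. We have not addressed the numerical findings of \cite{MOB} or its remarks on heterogeneous populations.

\end{document}
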